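\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{On the Optimal Separation of Discrete Lifetimes\\ under Random Censorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far apart, in total variation, a fixed number of discrete lifetime distributions must be before their homogeneity can be rejected from independently right-censored samples. There may be infinitely many categories, and the censoring laws and sample sizes may differ arbitrarily between populations. For lifetimes stochastically dominated by a given law, we prove a non-asymptotic lower bound valid for all tests. One test, whose level holds in finite samples, attains this bound up to a constant factor without knowing the dominating law or the censoring. For moment classes the separation has a closed form. In particular, with equal sample sizes $n$, a bounded $s$-th lifetime moment and censoring tails of common order $\ell^{-\gamma}$, the rate $n^{-1/2}$ is attainable if and only if $s\ge\gamma+2/3$. We also show that the discrete Cram\'er-von Mises test of Le\~ao and Ohashi misses some fixed alternatives and that, with unit weights and no censoring, it remains polynomially suboptimal when its variance estimator is pooled.
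\end{abstract}

\noindent\textit{AMS subject classifications.} Primary 62G10, 62N03; secondary 62C20.

\noindent\textit{Keywords.} Survival analysis, minimax testing, discrete distributions, Cram\'er-von Mises statistics.

\tableofcontents

\section{Introduction}

Lifetimes counted in cycles, visits or attempts are discrete, and they often have no natural upper bound. Under censoring, the late categories are seen on few subjects, and the number of these subjects may differ greatly between populations. This limits what any comparison of the populations can achieve.

The censoring scheme is the following. In population $p=1,\ldots,J$ there are $n_p$ independent subjects. Each has a positive integer lifetime distributed as $W^p$ and an independent censoring time distributed as $C^p$. One observes copies of
\[
X^p=\min\{W^p,C^p\}\quad\text{and}\quad \mathbf 1_{\{W^p\le C^p\}},
\]
and wishes to test
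\[
H_0:\ W^1,\ldots,W^J\text{ have the same law},
\]
with no restriction on the censoring laws.

Le\~ao and Ohashi~\cite{LO} developed log-rank and Cram\'er-von Mises tests for this problem with infinitely many categories. They obtained the null limits when the $X^p$ are integrable and a consistent calibration when they are square-integrable. They proposed the Cram\'er-von Mises test as one that detects every alternative. We ask how far such a consistency statement can be strengthened: what is the smallest total variation distance between the lifetime laws that a test can detect uniformly?

Without censoring this is the closeness testing problem of Batu et al.~\cite{Batu}. On a finite set of categories, its minimax rate was found by Chan et al.~\cite{CDVV} and, for unequal sample sizes, by Bhattacharya and Valiant~\cite{BV} and Diakonikolas and Kane~\cite{DK}. Rates that depend on the underlying law are known for the one-sample problem; see~\cite{VV,BW} and, for a recent account which includes countable supports,~\cite{Zhang}. For two samples, an upper bound of this kind is given in~\cite{DK}. Lam-Weil et al.~\cite{LCS} obtain matching bounds, up to logarithmic factors, over permutation-invariant neighborhoods. These works do not allow censoring. For censored data, Hung and Yu~\cite{HY} give separation rates, with privacy constraints, for the uniform distance between cumulative hazards when the probability of being at risk is bounded below. Kipnis et al.~\cite{KGY} treat sparse hazard departures. We know of no earlier minimax result in total variation for censored discrete lifetimes.

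Our main results, Theorems~\ref{lower} and~\ref{upper}, identify the separation for lifetimes stochastically dominated by any given law, for all censoring laws and sample sizes. The two bounds differ by a factor depending only on $J$ and the error probabilities. The lower bound applies to tests that know the dominating law and the censoring, while the test in the upper bound knows neither. Adaptation therefore costs only a constant.

Theorem~\ref{moment} evaluates the separation on moment classes. Suppose that $n_p=n$, that $\EE(W^p)^s\le H$ for some $H>1$, and that $\PP[C^p\ge\ell]$ is of order $\ell^{-\gamma_p}$. With $\gamma=\max_p\gamma_p$ and $\gamma'=\min_p\gamma_p$, the minimax separation is of order
\begin{equation}\label{rate}
n^{-s/(s+\kappa)},\qquad \kappa=\max\Big\{s,\ \gamma+\frac12,\ \frac{2\gamma+\gamma'+2}{3}\Big\},
\end{equation}
multiplied by $(\log n)^{1/4}$ when $\kappa=s=\gamma+1/2$. In contrast, moment conditions on the observed times $X^p$, as in~\cite{LO}, give no uniform rate by themselves (Remark~\ref{norate}). Proposition~\ref{cvm} gives two uncensored examples in which the Cram\'er-von Mises test falls short of~\eqref{rate}.

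The proofs borrow three ideas from the uncensored theory: symmetric random perturbations~\cite{Paninski}, hiding light categories among heavy ones~\cite{Batu,CDVV,DK}, and downweighting heavy categories by an auxiliary sample, as in the flattening method of~\cite{DK}. Censoring creates two further difficulties. First, a censored record carries information about the whole tail, so the counts in different categories cannot be treated separately by perturbing masses. We perturb hazards instead, and add a deterministic compensation that keeps the survival curve near a prescribed profile. Second, the effective sample size is unknown and changes with the category. We estimate it up to constants and obtain the weights of the test from a concave program.

The paper is organized as follows. Section~\ref{model} fixes the notation and defines the separation functional. The results are stated in Sections~\ref{bounds},~\ref{moments} and~\ref{cvmsec}, and proved in Sections~\ref{pflower}--\ref{pfcvm}. The Appendix contains the proofs of four lemmas.

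\section{The Discrete Censoring Model and the Separation Functional}\label{model}

Fix $J\ge2$ and sample sizes $n_p\ge2$. Lifetimes take values in $\{1,2,\ldots\}$ and censoring times in $\{1,2,\ldots,\infty\}$. The $J$ samples are independent. We write
\[
S^p(\ell)=\PP[W^p\ge\ell],\quad f^p(\ell)=\PP[W^p=\ell],\quad G^p(\ell)=\PP[C^p\ge\ell],\quad \theta^p=S^pG^p .
\]
The hazard is $h^p=f^p/S^p$, with $h^p=1$ where $S^p=0$. A \emph{survival function} always means that of a law on $\{1,2,\ldots\}$. We set $\bar S=\max_pS^p$, $\underline S=\min_pS^p$ and
\[
d=\max_{p,q}\ \frac12\sum_{\ell\ge1}|f^p(\ell)-f^q(\ell)| .
\]
The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

The sample sizes and the censoring enter through the non-increasing sequences
\[
m_\ell=\min_p n_pG^p(\ell),\qquad M_\ell=\max_p n_pG^p(\ell).
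\]
Put $\sigma_\ell(x)=(x^2+x/M_\ell)/m_\ell^2$. Given a survival function $S$, a pair $(w,\delta)$ of finitely supported sequences is \emph{admissible} if it satisfies the following conditions.

\medskip
\noindent\textbf{(A1)} $0\le\delta_\ell\le w_\ell$ for every $\ell\ge1$.

\medskip
\noindent\textbf{(A2)} $\sum_{j\ge\ell}w_j\le S(\ell+1)$ for every $\ell\ge1$.

\medskip
\noindent\textbf{(A3)} $\sum_\ell\delta_\ell^4/\sigma_\ell(w_\ell)\le1$, where terms with $w_\ell=0$ or $m_\ell=0$ are zero.

\medskip
\noindent The \emph{separation functional} is
\begin{equation}\label{rho}
\rho(S)=\rho(S;m,M)=\sup\Big\{\sum_\ell\delta_\ell:\ (w,\delta)\text{ is admissible}\Big\}.
\end{equation}
One may read $w_\ell$ as the mass available at category $\ell$ and $\delta_\ell$ as the part of it that is perturbed. The shift in \textbf{(A2)} appears because lowering the hazard at $\ell$ sends mass beyond $\ell$. A convex program with a similar quartic constraint describes the uncensored one-sample problem; see~\cite{Zhang} and the references there.

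\begin{remark}\label{basic}
If $A\ge1$, $S\le AS'$, $m'\le Am$ and $M'\le AM$, then
\begin{equation}\label{scale}
\rho(S;m,M)\le A\,\rho(S';m',M').
\end{equation}
Indeed, if $(w,\delta)$ is admissible on the left, then $(w/A,\delta/A)$ is admissible on the right. This does not use the monotonicity of $m$ or $M$. Moreover, pairs supported on one category give
\begin{equation}\label{onepoint}
\rho(S)\ge S(\ell+1)\wedge\sqrt{S(\ell+1)/m_\ell},\qquad\ell\ge1,
\end{equation}
where the right side means $S(\ell+1)$ if $m_\ell=0$.
\end{remark}

\section{Local Minimax Bounds}\label{bounds}

\begin{theorem}\label{lower}
For each $\eta\in(0,1)$ there is $c=c(\eta,J)>0$ with the following property. Fix any sample sizes, any censoring laws and a survival function $S$ with $S(2)>0$. Suppose that a possibly randomized test, which may depend on all of these, rejects with probability at most $\alpha$ whenever $S^1=\cdots=S^J\le S$. Then there are $S^1,\ldots,S^J\le S$ with $d\ge c\rho(S)$ under which it rejects with probability at most $\alpha+\eta$.
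\end{theorem}

\begin{theorem}\label{upper}
For each $\alpha\in(0,1)$ there are a constant $C=C(\alpha,J)$ and a test $\Psi_\alpha$, computed from $\alpha$ and the data alone, such that for all sample sizes and censoring laws:
\begin{enumerate}
\item[(a)] under $H_0$, it rejects with probability at most $\alpha$;
\item[(b)] whenever $d>C\rho(\bar S)$, it rejects with probability at least $1-\alpha$.
\end{enumerate}
\end{theorem}

Fix $\alpha<1/2$ and a class $\cF$ of survival functions. For a test $\Psi$, let $\cR(\Psi,\cF)$ be the infimum of those $r\ge0$ such that $\Psi$ has power at least $1-\alpha$ whenever $S^1,\ldots,S^J\in\cF$ and $d>r$. The \emph{minimax separation} $\cR(\cF)$ is the infimum of $\cR(\Psi,\cF)$ over the tests of level $\alpha$ on $\cF$, the censoring laws being known. Put $\rho(\cF)=\sup_{S\in\cF}\rho(S)$.

\begin{corollary}\label{classes}
Suppose that $\cF$ is convex and contains every survival function lying below one of its members. Then
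\[
c\,\rho(\cF)\le\cR(\cF)\le\cR(\Psi_\alpha,\cF)\le C\rho(\cF),
\]
where $c,C>0$ depend only on $\alpha$ and $J$.
\end{corollary}

The first inequality is Theorem~\ref{lower} with $\eta=1/2-\alpha$. The last follows from Theorem~\ref{upper} and~\eqref{scale}, since $\bar S$ is at most $J$ times the average of the $S^p$, which belongs to $\cF$.

\subsection{Construction of the Test}\label{construction}

Split each sample into a pilot sample and a working sample, both of size $\lfloor n_p/2\rfloor$. Let $V_0^p(\ell)$ and $V^p(\ell)$ be their numbers at risk, that is, the numbers of subjects with observed time at least $\ell$. Let $D_0^p(\ell)$ be the number of deaths observed in the pilot sample at $\ell$. The pilot Kaplan-Meier estimator is
\[
\hat S^p(\ell)=\prod_{j<\ell}\big(1-D^p_0(j)/V^p_0(j)\big).
\]
With $\Lambda=16J/\alpha$, set
\[
v^p_\ell=\Big\lfloor\frac{V_0^p(\ell)}{4\Lambda^2}\Big\rfloor,\qquad v_\ell=\min_pv^p_\ell,\qquad u_\ell=\max_pv^p_\ell .
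\]
The categories with $v_\ell\ge2$ form an initial segment $\{1,\ldots,L\}$. The test accepts if $L=0$, or if $V^p(\ell)<3v^p_\ell$ for some $p$ and some $\ell\le L$. For $\ell\le L$ put
\[
\hat s_\ell=\min_p\hat S^p(\ell)>0,\qquad\hat m_\ell=v_\ell/\hat s_\ell,\qquad\hat M_\ell=u_\ell/\hat s_\ell,
\]
and define $\hat\sigma_\ell$ from $\hat m_\ell$ and $\hat M_\ell$ as in Section~\ref{model}. Let $\hat S^+$ equal $\max_p\hat S^p$ on $\{1,\ldots,L\}$ and zero afterwards. Set $\varepsilon=2\rho(\hat S^+;\hat m,\hat M)$, and let $\mathcal W$ be the set of $w\in[0,\infty)^{L-1}$ satisfying \textbf{(A2)} for $\hat S^+$.

\begin{lemma}\label{dual}
If $L\ge2$, there are $I\subset\{1,\ldots,L-1\}$ and functions $b_\ell(x)=t_\ell+\beta_\ell x$, $\ell\in I$, with $t_\ell,\beta_\ell>0$, such that
\begin{gather}
\sum_{\ell\in I}b_\ell(w_\ell)\le2\varepsilon\quad\text{and}\quad\sum_{\ell<L,\ \ell\notin I}w_\ell\le2\varepsilon\qquad(w\in\mathcal W),\label{dual1}\\
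\hat\sigma_\ell(x)\le\varepsilon\, b_\ell(x)^3\quad\text{and}\quad\varepsilon\,\hat m_\ell^2t_\ell\ge1\qquad(\ell\in I,\ x\ge0).\label{dual2}
\end{gather}
\end{lemma}

Fix one such choice for each of the countably many values of the pilot samples. If $L=1$, take $I=\emptyset$.

List the working subjects of population $p$ who are at risk at $\ell$ in the order of their labels. Let $\xi^p_{\ell,j}$ indicate that the $j$-th of them dies at $\ell$. For $\ell\in I$, let $r(\ell)$ be the first population with $v^{r(\ell)}_\ell=u_\ell$. Group the variables $\xi^{r(\ell)}_{\ell,j}$, $v_\ell<j\le v_\ell+2u_\ell$, into $u_\ell$ consecutive pairs, and let $N_\ell$ be the number of pairs with unequal entries. We use two vectors of weights, which vanish outside the indicated categories:
\[
a^{(1)}_L=1,\qquad a^{(2)}_\ell=\frac1{b_\ell(N_\ell/\hat M_\ell)}\quad(\ell\in I).
\]
For a pair $p<q$, put
\[
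Y_\ell=\sum_{j\le v_\ell}(\xi^p_{\ell,j}-\xi^q_{\ell,j}),\qquad Z_\ell=\sum_{j\le v_\ell}(\xi^p_{\ell,j}-\xi^q_{\ell,j})^2,\qquad c_\ell=\frac{\hat s_\ell^2}{v_\ell(v_\ell-1)},
\]
\[
T^{pq}(a)=\sum_{\ell\le L}a_\ell c_\ell(Y_\ell^2-Z_\ell),\qquad\Gamma^{pq}(a)=2\sum_{\ell\le L}a_\ell^2c_\ell^2Z_\ell(Z_\ell-1).
\]
Thus $T^{pq}$ is a weighted sum of centered McNemar-type statistics. Unless it has already accepted, $\Psi_\alpha$ rejects when
\begin{equation}\label{reject}
T^{pq}(a)>J\sqrt{\Gamma^{pq}(a)/\alpha}
\end{equation}
for some $p<q$ and some $a\in\{a^{(1)},a^{(2)}\}$. The constants are chosen for the proof and are too conservative for routine use.

\section{Separation under Moment Conditions}\label{moments}

Let $\psi:\{1,2,\ldots\}\to[0,\infty]$ be non-decreasing, with $\psi(1)=0$, $\psi(2)\ge1$ and $\psi(\ell)\to\infty$. Let $\cF_\psi$ be the class of laws with $\EE\psi(W)\le1$. For $K\ge0$ with $\psi(K+1)<\infty$, define
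\[
A_K=\Bigg(\sum_{\ell=1}^K\frac1{m_\ell^2\,\psi(\ell+1)^2}\Bigg)^{1/4},\qquad
B_K=\Bigg(\sum_{\ell=1}^K\frac1{m_\ell\sqrt{M_\ell\,\psi(\ell+1)}}\Bigg)^{1/2},
\]
with $1/0=\infty$. Taking the infimum over these $K$, set
\[
\rho_\psi=\inf_K\Big\{A_K+B_K+\frac1{\psi(K+2)}\Big\}.
\]

\begin{theorem}\label{moment}
For all sample sizes and censoring laws, $\rho_\psi/3\le\rho(\cF_\psi)\le\rho_\psi$. Hence $\cR(\cF_\psi)\asymp\cR(\Psi_\alpha,\cF_\psi)\asymp\rho_\psi$, with constants depending only on $\alpha$ and $J$.
\end{theorem}

For two uncensored samples with $n_1\le n_2$ on $k\ge2$ categories, take $\psi=1$ on $\{2,\ldots,k\}$ and $\psi=\infty$ afterwards. The theorem then returns the known rate $1\wedge(k^{1/4}n_1^{-1/2}+k^{1/2}n_1^{-1/2}n_2^{-1/4})$ of~\cite{CDVV,BV,DK}.

In the next two results $n_p=n\to\infty$, and the constants may depend on everything except $n$.

\begin{corollary}\label{poly}
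Let $\cF$ be the class of laws with $\EE W^s\le H$, where $s>0$ and $H>1$. Assume $G^p(\ell)\asymp\ell^{-\gamma_p}$ with $\gamma_p\ge0$. Put $\gamma=\max_p\gamma_p$, $\gamma'=\min_p\gamma_p$, $\kappa_1=\gamma+1/2$ and $\kappa_2=(2\gamma+\gamma'+2)/3$. Then
\[
\cR(\cF)\asymp
\begin{cases}
n^{-1/2}(\log n)^{1/4}&\text{if }s=\kappa_1\ge\kappa_2,\\
n^{-s/(s+\max\{s,\kappa_1,\kappa_2\})}&\text{otherwise.}
\end{cases}
\]
\end{corollary}

When $\gamma'=\gamma$, the rate is $n^{-1/2}$ exactly for $s\ge\gamma+2/3$. Lighter censoring in one population lowers this threshold until $\gamma-\gamma'=1/2$. Beyond that point, longer follow-up of that population does not change the rate.

The simulations in~\cite{LO} include Poisson lifetimes censored by Poisson variables with the same mean. The class dominated by such a law just misses the parametric rate.

\begin{corollary}\label{poisson}
Let $S$ be the survival function of $1+N$, where $N$ is Poisson with a fixed positive mean. If $G^p=S$ for every $p$ and $\cF=\{S':S'\le S\}$, then
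\[
\cR(\cF)\asymp n^{-1/2}\Big(\frac{\log n}{\log\log n}\Big)^{1/4}.
\]
\end{corollary}

\begin{remark}\label{norate}
Let $S$ correspond to the point mass at $k+1$. The pair $w_\ell=\delta_\ell=1/k$, $\ell\le k$, is admissible as soon as $k^2\ge\max_pn_p^3$, so that $\rho(S)=1$. The minimax separation over all lifetime laws is therefore bounded away from zero, whatever the censoring. This includes geometric censoring, under which every category is observable and every moment of $X^p$ is bounded uniformly in the lifetime laws.
\end{remark}

\section{The Power of the Cram\'er-von Mises Test}\label{cvmsec}

We recall the test of~\cite{LO} for two samples of size $n$. In this section $V^p$ and $D^p$ are the numbers at risk and of observed deaths in the full samples. Write $V=V^1+V^2$, $D=D^1+D^2$ and $\hat h^p=D^p/V^p$. Given a weight process $u$, put $U=(2n)^{-1/2}uV^1V^2/V$ and
\[
LR(r)=\sum_{\ell\le r}U(\ell)\big[\hat h^1(\ell)-\hat h^2(\ell)\big],\qquad
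\hat\phi^2=U^2\sum_{p=1}^2\frac{\hat h^p(1-\hat h^p)}{V^p}.
\]
The statistic is $CVM=\sum_r\hat\phi^2(r)LR(r)^2$, summed over the categories at which both risk sets are non-empty. The test rejects when $CVM$ exceeds the conditional $(1-\alpha)$-quantile of
\begin{equation}\label{calib}
\sum_r\hat\phi^2(r)\,\mathbb B\Big(\sum_{\ell\le r}\hat\phi^2(\ell)\Big)^2,
\end{equation}
where $\mathbb B$ is an independent Brownian motion. This is the weighted chi-squared law with estimated eigenvalues used in~\cite{LO}. By the \emph{pooled version} we mean the same test with both $\hat h^p$ replaced by $D/V$ in the definition of $\hat\phi^2$.

\begin{proposition}\label{cvm}
Assume that there is no censoring.
\begin{enumerate}
\item[(a)] Let $W^1\in\{1,2\}$ and $W^2\in\{1,3\}$, with $\PP[W^1=1]=\PP[W^2=1]=\eta\in(0,1)$. Then $d=1-\eta$, but for every weight $u$ the upper limit of the power of the test of~\cite{LO} is at most $\alpha$.
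\item[(b)] Let $u=1$ and $s>0$. Suppose that $n\epsilon_n\to\infty$ and $\epsilon_n=o(n^{-s/(3s+2)})$. For large $n$ there are alternatives with $\EE(W^p)^s\le3\cdot7^s$ and $d=\epsilon_n$ along which the power tends to $\alpha$, both for the test of~\cite{LO} and for its pooled version.
\end{enumerate}
\end{proposition}

Part (a) shows that the consistency asserted in~\cite{LO} needs a restriction on the alternative. The example uses hazards equal to zero and one, so it does not contradict pointwise consistency for laws of full support. Part (b) shows that pooling, the natural remedy, still leaves a polynomial gap. For $s=2$ the test misses alternatives at distance $o(n^{-1/4})$, whereas the minimax separation is $n^{-1/2}$. For $s\le2/3$, the bound in (b) is the cube root of the minimax separation.

\section{Proof of Theorem~\ref{lower}}\label{pflower}

We write $\chi^2(P_1,P_0)=\sum(P_1-P_0)^2/P_0$. The calculation for a single category is the following.

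\begin{lemma}\label{chi}
Let $0<m\le M$, $w>0$, $0\le\delta\le w$ and $\sigma=(w^2+w/M)/m^2$, and assume $\delta^4\le\sigma$. Let $x=w+\omega\,(w\vee M^{-1})$, where $\omega$ is Bernoulli with mean $1\wedge Mw$. Let $\zeta$ be independent of $\omega$ and uniform on $[-1,1]$. For $\iota\in\{0,1\}$, let $P_\iota$ be the law of $(Y,Y')$, where, given $(x,\zeta)$, these are independent Poisson variables with means $m(x+\iota\delta\zeta)$ and $Mx$. Then $\chi^2(P_1,P_0)\le C\delta^4/\sigma$ for an absolute constant $C$.
\end{lemma}

In this proof $C$ depends only on $J$, and $\tau\in(0,1/(3J)]$ is chosen at the end. Write $\rho=\rho(S)$, which is positive by~\eqref{onepoint}. Take an admissible pair with $\sum\delta_\ell\ge\rho/2$ and put $T_\ell=\sum_{j\ge\ell}w_j$. Since $m_\ell T_\ell$ is non-increasing and eventually zero, the categories with $m_\ell T_\ell\ge1$ form a possibly empty segment $\{1,\ldots,K\}$. For each $\ell$, choose $p(\ell)$ with $n_{p(\ell)}G^{p(\ell)}(\ell)=m_\ell$, and choose $q(\ell)\ne p(\ell)$.

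Suppose first that $\sum_{\ell>K}\delta_\ell\ge\rho/4$, and let $k=K+1$. Then $T_k\ge\rho/4$ and $m_kT_k<1$. Under the null, let every population put mass $\tau T_k$ at $k$ and the rest at $1$. For the alternative, move this mass from $k$ to $k+1$ in population $p(k)$. All these laws lie below $S$ by \textbf{(A2)}, and $d=\tau T_k\ge\tau\rho/4$. Under the obvious coupling, the data differ only if a moved subject has censoring time at least $k$. This has probability at most $\tau m_kT_k\le\tau$, which settles this case when $\tau\le\eta$.

From now on $\sum_{\ell\le K}\delta_\ell\ge\rho/4$, and $\ell$ ranges over $\{1,\ldots,K\}$. On this range $1/M_\ell\le1/m_\ell\le T_\ell$.

\medskip
\noindent\textit{Step 1: two priors.} Take independent pairs $(x_\ell,\zeta_\ell)$ as in Lemma~\ref{chi}, with parameters $w_\ell$ and $M_\ell$; if $w_\ell=0$, set $x_\ell=0$. Then $\EE x_\ell=2w_\ell$ and $\Var x_\ell\le w_\ell/M_\ell$. For $\iota\in\{0,1\}$ define
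\[
x^p_\ell=x_\ell+\iota\tau\delta_\ell\zeta_\ell\mathbf 1_{\{p=p(\ell)\}},\qquad
\lambda^p_\ell=\frac{\tau x_\ell^p}{T_\ell},\qquad\bar\lambda_\ell=\EE\lambda^p_\ell=\frac{2\tau w_\ell}{T_\ell}.
\]
We have $0\le x^p_\ell\le3T_\ell$, so $0\le\lambda^p_\ell\le1$. Set
\[
r_1=\tau T_1,\qquad r_\ell=\frac{T_\ell}{T_{\ell-1}}\,e^{\bar\lambda_{\ell-1}}\quad(\ell\ge2).
\]
These deterministic numbers lie in $(0,1]$, because $T_\ell/T_{\ell-1}\le\exp(-w_{\ell-1}/T_{\ell-1})$. The $\iota$-th prior is the law of the hazards
\[
h^p(\ell)=1-r_\ell e^{-\lambda^p_\ell},\qquad h^p(K+1)=1.
\]
The prior with $\iota=0$ is carried by $H_0$. With $Z^p_\ell=\sum_{j\le\ell}(\lambda^p_j-\bar\lambda_j)$ and $Z^p_0=0$, the product telescopes to
\begin{equation}\label{profile}
r_\ell S^p(\ell)=\tau T_\ell\exp(-Z^p_{\ell-1}).
\end{equation}

\medskip
\noindent\textit{Step 2: domination by $S$.} For $\ell<K$ we have $w_\ell/T_\ell^2\le1/T_{\ell+1}-1/T_\ell$, and $w_K/T_K^2\le1/T_K$. Hence
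\[
\sum_\ell\frac{w_\ell}{m_\ell T_\ell^2}\le\frac2{m_KT_K}\le2,\qquad
\sum_\ell\frac{\sigma_\ell(w_\ell)}{T_\ell^4}=\sum_\ell\frac{w_\ell}{m_\ell T_\ell^2}\cdot\frac{w_\ell+1/M_\ell}{m_\ell T_\ell^2}\le4 .
\]
The Cauchy-Schwarz inequality and \textbf{(A3)} give $\sum\delta_\ell^2/T_\ell^2\le2$. Therefore
\[
\Var Z^p_K\le\tau^2\sum_\ell\frac{w_\ell/M_\ell+\delta_\ell^2}{T_\ell^2}\le4\tau^2 .
\]
By Kolmogorov's inequality, the event $E=\{\max_{p,\ell}|Z^p_\ell|\le1\}$ has probability at least $1-4J\tau^2$ under either prior. On $E$, identity~\eqref{profile} gives $S^p(\ell+1)\le e\tau T_\ell\le S(\ell+1)$. Since $S^p(K+2)=0$, we have $S^p\le S$ on $E$.

\medskip
\noindent\textit{Step 3: separation.} Let $\iota=1$ and $p=p(\ell)$, and condition on all the prior variables except $\zeta_\ell$. The mass $f^{q(\ell)}(\ell)$ does not depend on $\zeta_\ell$, while
\[
f^p(\ell)=S^p(\ell)-r_\ell S^p(\ell)e^{-\lambda_\ell^p}.
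\]
If $|Z^p_{\ell-1}|\le1$, then by~\eqref{profile} the derivative of $f^p(\ell)$ in $\zeta_\ell$ is at least $e^{-2}\tau^3\delta_\ell$. Call $\ell$ \emph{deficient} if
\[
|Z^{p(\ell)}_{\ell-1}|\le1\quad\text{and}\quad|f^{p(\ell)}(\ell)-f^{q(\ell)}(\ell)|<e^{-2}\tau^4\delta_\ell .
\]
This confines $\zeta_\ell$ to an interval of length at most $2\tau$, so it has probability at most $\tau$. By Markov's inequality, with probability at least $1-2\tau$ the deficient categories carry at most half of $\sum_{\ell\le K}\delta_\ell$. On the intersection of this event with $E$,
\begin{equation}\label{sep}
J^2d\ge\sum_{p<q}\sum_\ell|f^p(\ell)-f^q(\ell)|\ge\frac{\tau^4\rho}{8e^2}.
\end{equation}

\medskip
\noindent\textit{Step 4: reduction to independent counts.} Given the hazards, generate the data as follows. Draw the censoring times, and independent Poisson processes $\Pi^p_\ell$ of rates $\lambda^p_\ell$ on $(0,\infty)$. A subject at risk at $\ell$ first dies with probability $1-r_\ell$. Let $\tilde V^p(\ell)$ be the number in population $p$ who survive this first stage. The $j$-th of them then dies at $\ell$ if $\Pi^p_\ell$ has a point in $(j-1,j]$. Everyone at risk at $K+1$ dies there.

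Given the hazards, $\tilde V^p(\ell+1)$ is a binomial thinning of $\tilde V^p(\ell)$. Hence $\tilde V^p(\ell)$, divided by its mean $n_pG^p(\ell)r_\ell S^p(\ell)$, is a non-negative martingale. On $E$ this mean is at most $e\tau n_pG^p(\ell)T_\ell$. By the maximal inequality, under either prior,
\begin{equation}\label{cap}
\tilde V^p(\ell)\le n_pG^p(\ell)T_\ell\quad\text{for all }p\text{ and }\ell
\end{equation}
with probability at least $1-C\tau$.

Now delete the points of $\Pi^p_\ell$ beyond $n_pG^p(\ell)T_\ell$. On the event~\eqref{cap}, this does not change the data. The number of remaining points is conditionally Poisson with mean $\tau n_pG^p(\ell)x^p_\ell$, and given this number the points are uniform. The modified data are therefore obtained from these numbers by a Markov kernel that does not depend on $\iota$ or on the prior variables. Since $\tau J\le1$, the numbers can in turn be obtained by thinning and splitting two conditionally independent Poisson variables $Y_\ell$ and $Y_\ell'$ with means
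\[
m_\ell(x_\ell+\iota\tau\delta_\ell\zeta_\ell)\quad\text{and}\quad M_\ell x_\ell .
\]
The pairs $(Y_\ell,Y'_\ell)$ are independent over $\ell$ under each prior. By Lemma~\ref{chi}, applied with $\tau\delta_\ell$, and by \textbf{(A3)}, the chi-squared divergence between their joint laws is at most $e^{C\tau^4}-1$. Thus the two mixture laws of the original data are within $C\tau$ in total variation.

By Step 2, the test rejects with probability at most $\alpha+C\tau$ under the null mixture, and so also under the alternative mixture after enlarging $C$. The alternatives that lie below $S$ and satisfy~\eqref{sep} have prior probability at least $1-C\tau$. At one of them the power is at most $(\alpha+C\tau)/(1-C\tau)$. Choosing $\tau=\tau(\eta,J)$ small completes the proof. \qed

\section{Proof of Theorem~\ref{upper}}\label{pfupper}

By~\eqref{scale}, replacing $n_p$ with $\lfloor n_p/2\rfloor$ increases $\rho$ by a factor of at most three. We may thus let $n_p$ denote the size of each half sample. Constants $C$ depend only on $\alpha$ and $J$, and $\rho=\rho(\bar S)$.

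We first record a discrete form of the linear bounds in probability for risk sets and the Kaplan-Meier estimator; see Gill~\cite{Gill} for bounds of this type.

\begin{lemma}\label{linear}
Consider one censored sample of size $n$, with $S$, $\theta$, $V$ and $\hat S$ defined as above. With probability at least $1-4/\Lambda$, for all $\ell$,
\[
V(\ell)\le\Lambda n\theta(\ell)\le\Lambda^2(V(\ell)+1),
\]
and $S(\ell)/(2\Lambda)\le\hat S(\ell)\le\Lambda S(\ell)$ whenever $V(\ell)\ge1$.
\end{lemma}

The working samples can be generated from their censoring times and an infinite array of independent Bernoulli variables $\xi^p_{\ell,j}$ with means $h^p(\ell)$: the $j$-th subject at risk at $\ell$ dies if $\xi^p_{\ell,j}=1$. This array is independent of the pilot samples. Define the \emph{ideal test} by applying~\eqref{reject} to the array, without checking that $V^p(\ell)\ge3v^p_\ell$. Given the pilot samples, the counts $N_\ell$ are independent of all the $(Y_\ell,Z_\ell)$, since they use different entries. We may therefore condition on the weights in the next lemma.

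\begin{lemma}\label{ustat}
Fix the pilot samples, a pair $p<q$ and deterministic weights $a_\ell\ge0$. If $h^p=h^q$, then~\eqref{reject} has probability at most $\alpha/J^2$. In general, put
\[
y_\ell=\hat s_\ell\big[h^p(1-h^q)+h^q(1-h^p)\big](\ell),\quad
Q=\sum_{\ell\le L} a_\ell\hat s_\ell^2\big(h^p(\ell)-h^q(\ell)\big)^2,\quad
R=\sum_{\ell\le L}\frac{a_\ell^2y_\ell^2}{\hat m_\ell^2}.
\]
If $Q>0$, then~\eqref{reject} fails with probability at most $C(\sqrt R/Q+R/Q^2)$.
\end{lemma}

There are fewer than $J^2$ comparisons, and $\Psi_\alpha$ rejects only if the ideal test does. This proves (a).

For (b), Lemma~\ref{linear} holds for all $2J$ half samples with probability at least $1-\alpha/2$. In that case $V^p(\ell)+1\ge V_0^p(\ell)/\Lambda^2\ge4v^p_\ell$, so $V^p(\ell)\ge3v^p_\ell$ for $\ell\le L$ and the two tests agree. It therefore suffices to fix pilot samples satisfying Lemma~\ref{linear} and show that the ideal test rejects with conditional probability at least $1-\alpha/2$.

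\medskip
\noindent\textit{Step 1: comparison with the true quantities.} For $\ell\le L$ and every $p$ we have $v^p_\ell\ge n_p\theta^p(\ell)/C$ and $\hat s_\ell\le\Lambda S^p(\ell)$. Also $\hat S^+\le\Lambda\bar S$. Using~\eqref{scale} for the last inequality, we obtain
\begin{equation}\label{compare}
m_\ell\le C\hat m_\ell,\qquad M_\ell\le C\hat M_\ell,\qquad\varepsilon\le C\rho .
\end{equation}
Write $h^+=\max_ph^p$ and $h^-=\min_ph^p$. For $\ell\le L$ set
\[
\Delta_\ell=\hat s_\ell\big(h^+(\ell)-h^-(\ell)\big),\qquad z_\ell=\hat s_\ell\big(h^+(\ell)\wedge(1-h^-(\ell))\big),
\]
and for $\ell\in I$ set
\[
g_\ell=\EE N_\ell/\hat M_\ell=2\hat s_\ell\,h^{r(\ell)}(\ell)\big(1-h^{r(\ell)}(\ell)\big).
\]
Then $\Delta_\ell\le z_\ell$, $g_\ell\le2z_\ell$, and $y_\ell\le2z_\ell$ for every pair of populations. Moreover,
\begin{equation}\label{zbound}
z_\ell\le\Lambda\Big(\bar S(\ell+1)\wedge\sum_pf^p(\ell)\Big).
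\end{equation}
Use the first bound at $j=\ell$ and the second at $j>\ell$. For $\ell<L$ this gives
\[
\sum_{j=\ell}^{L-1}z_j\le\Lambda(1+J)\bar S(\ell+1)\le C\hat S^+(\ell+1).
\]
Thus $(z_\ell/C)_{\ell<L}\in\mathcal W$. Since $b_\ell(Ax)\le Ab_\ell(x)$ for $A\ge1$, it follows from~\eqref{dual1} that
\begin{equation}\label{budget}
\sum_{\ell\in I}b_\ell(g_\ell)\le C\varepsilon,\qquad\sum_{\ell<L,\ \ell\notin I}\Delta_\ell\le C\varepsilon .
\end{equation}

\medskip
\noindent\textit{Step 2: from total variation to hazards.} Couple the lifetimes by $W^p=\min\{\ell:U_\ell\le h^p(\ell)\}$, with common independent uniform variables $U_\ell$. The probability that they first separate at $\ell$ is at most $\underline S(\ell)(h^+(\ell)-h^-(\ell))$. If they first separate after $L$, then all of them are at least $L+1$ and one is at least $L+2$. Therefore
\[
d\le2\Lambda\sum_{\ell\le L}\Delta_\ell+\big(\underline S(L+1)\wedge J\bar S(L+2)\big).
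\]
Some $p$ has $V_0^p(L+1)<8\Lambda^2$, so $m_{L+1}\underline S(L+1)\le n_p\theta^p(L+1)\le C$. The last term of the display is thus at most $C(m_{L+1}^{-1}\wedge\bar S(L+2))$, which is at most $C\rho$ by~\eqref{onepoint}. If $L=0$, then $d\le C\rho$ and there is nothing to prove. Otherwise,~\eqref{compare} and~\eqref{budget} give
\[
d\le C\Big(\rho+\Delta_L+\sum_{\ell\in I}\Delta_\ell\Big).
\]
Let $A\ge\Lambda$. If the constant in (b) is large enough in terms of $A$, $\alpha$ and $J$, then
\begin{equation}\label{cases}
\Delta_L>A\rho\qquad\text{or}\qquad\sum_{\ell\in I}\Delta_\ell>A\varepsilon .
\end{equation}

\medskip
\noindent\textit{Step 3: the first case of~\eqref{cases}.} Here~\eqref{zbound} implies $\rho<\bar S(L+1)$, so~\eqref{onepoint} gives $\rho^2\ge\bar S(L+1)/m_L$. Take the weights $a^{(1)}$ and the pair attaining $h^+(L)$ and $h^-(L)$. Then
\[
\frac{\sqrt R}Q=\frac{y_L}{\hat m_L\Delta_L^2}\le\frac{C\bar S(L+1)}{m_LA^2\rho^2}\le\frac C{A^2}.
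\]
For large $A$, Lemma~\ref{ustat} gives rejection with probability at least $1-\alpha/2$.

\medskip
\noindent\textit{Step 4: the second case of~\eqref{cases}.} Take $a=a^{(2)}$. We claim that
\begin{equation}\label{flat}
\EE\big[a_\ell^2g_\ell^2/\hat m_\ell^2\big]\le36\,\varepsilon\,b_\ell(g_\ell),\qquad\ell\in I.
\end{equation}
Drop the index $\ell$ and assume $g>0$. On $\{N>\hat Mg/2\}$ we have $a\le2/b(g)$, while $g^2/\hat m^2\le\hat\sigma(g)\le\varepsilon b(g)^3$. This event contributes at most $4\varepsilon b(g)$. Its complement has probability at most $4/(\hat Mg)$ by Chebyshev's inequality, and $a\le1/t$ always. So the complement contributes at most $4g/(\hat m^2\hat Mt^2)$. Evaluating~\eqref{dual2} at $x=t/\beta$ gives $1/(\hat m^2\hat Mt^2)\le8\varepsilon\beta$. The second contribution is thus at most $32\varepsilon\beta g$, which proves~\eqref{flat}.

Since $b_\ell$ is affine, $\EE[1/a_\ell]=b_\ell(g_\ell)$. By~\eqref{budget},~\eqref{flat} and Markov's inequality, with probability at least $1-\alpha/4$,
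\[
\sum_{\ell\in I}\frac1{a_\ell}\le C\varepsilon,\qquad\sum_{\ell\in I}\frac{a_\ell^2g_\ell^2}{\hat m_\ell^2}\le C\varepsilon^2 .
\]
Fix such weights. The Cauchy-Schwarz inequality and~\eqref{cases} give
\[
Q_*:=\sum_{\ell\in I}a_\ell\Delta_\ell^2\ge A^2\varepsilon/C,
\]
and some pair $p<q$ has $Q\ge Q_*/J^2$. We have
\[
h^p(1-h^q)+h^q(1-h^p)=h^p(1-h^p)+h^q(1-h^q)+(h^p-h^q)^2,
\]
and $x(1-x)$ is $1$-Lipschitz on $[0,1]$. Hence $y_\ell\le g_\ell+3\Delta_\ell$. Also $a_\ell/\hat m_\ell^2\le\varepsilon$ by~\eqref{dual2}. It follows that
\[
R\le C\varepsilon^2+18\,\varepsilon Q_*\le CQ^2/A^2 .
\]
For large $A=A(\alpha,J)$, Lemma~\ref{ustat} bounds the remaining probability of acceptance by $\alpha/4$. This completes the proof. \qed

\section{Proof of Theorem~\ref{moment} and its Corollaries}\label{pfmoment}

Write $\psi_\ell=\psi(\ell+1)$. Summation by parts shows that \textbf{(A2)}, for a member of $\cF_\psi$, implies
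\begin{equation}\label{wbudget}
\sum_\ell\psi_\ell w_\ell\le1 .
\end{equation}
Conversely, given~\eqref{wbudget}, put mass $w_\ell$ at $\ell+1$ for each $\ell$ and the rest at $1$. This law belongs to $\cF_\psi$ and satisfies \textbf{(A2)}. Hence $\rho(\cF_\psi)$ is the supremum of $\sum\delta_\ell$ under \textbf{(A1)}, \textbf{(A3)} and~\eqref{wbudget}.

For the upper bound we may assume $A_K<\infty$. For $\ell\le K$ with $w_\ell>0$,
\[
\delta_\ell\le\Big(\frac{\delta_\ell^4}{\sigma_\ell(w_\ell)}\Big)^{1/4}
\Bigg[\frac{(\psi_\ell w_\ell)^{1/2}}{(m_\ell\psi_\ell)^{1/2}}+\frac{(\psi_\ell w_\ell)^{1/4}}{(m_\ell^2M_\ell\psi_\ell)^{1/4}}\Bigg].
\]
H\"older's inequality, with exponents $(4,2,4)$ and $(4,4,2)$, gives $\sum_{\ell\le K}\delta_\ell\le A_K+B_K$. Also $\sum_{\ell>K}\delta_\ell\le1/\psi_{K+1}$. Thus $\rho(\cF_\psi)\le\rho_\psi$.

For the lower bound, we claim that
\begin{equation}\label{claim}
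\rho(\cF_\psi)\ge(A_K\vee B_K)\wedge\psi_K^{-1}\qquad(K\ge1,\ \psi_K<\infty).
\end{equation}
If $m_K=0$, take $w_K=\delta_K=1/\psi_K$ and all other entries zero. Otherwise take $\delta_\ell=r\psi_\ell w_\ell$ on $\{1,\ldots,K\}$, with either
\[
\psi_\ell w_\ell=\frac{(m_\ell\psi_\ell)^{-2}}{A_K^4},\quad r=A_K\wedge\psi_K^{-1},
\qquad\text{or}\qquad
\psi_\ell w_\ell=\frac{(m_\ell^2M_\ell\psi_\ell)^{-1/2}}{B_K^2},\quad r=B_K\wedge\psi_K^{-1}.
\]
Both choices satisfy \textbf{(A1)} and~\eqref{wbudget}, and have $\sum\delta_\ell=r$. The first has $\sum m_\ell^2\delta_\ell^4/w_\ell^2=r^4/A_K^4$. The second has $\sum m_\ell^2M_\ell\delta_\ell^4/w_\ell=r^4/B_K^4$. So both satisfy \textbf{(A3)}, and~\eqref{claim} follows.

Now let $r>\rho(\cF_\psi)$, and let $K\ge0$ be the least integer with $1/\psi_{K+1}<r$. If $K\ge1$, then $1/\psi_K\ge r$, and~\eqref{claim} forces $A_K\vee B_K<r$. If $K=0$, then $A_K=B_K=0$. In both cases $\rho_\psi\le3r$. The statement on $\cR$ follows from Corollary~\ref{classes}. \qed

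\begin{proof}[Proof of Corollary~\ref{poly}]
Take $\psi(\ell)=\ell^s$ for $\ell\ge2$. Multiplying $S(\ell)$, $\ell\ge2$, by $1/H$ maps $\cF$ into $\cF_\psi$. Multiplying by $1\wedge(H-1)$ maps $\cF_\psi$ into $\cF$. Hence $\cR(\cF)\asymp\rho_\psi$ by~\eqref{scale} and Corollary~\ref{classes}. Here
\[
A_K^4\asymp n^{-2}\sum_{\ell\le K}\ell^{2(\kappa_1-s)-1},\qquad B_K^2\asymp n^{-3/2}\sum_{\ell\le K}\ell^{(3\kappa_2-s)/2-1}.
\]
Since $A_K$ and $B_K$ increase with $K$,
\[
\rho_\psi\asymp\inf_K\{A_K+(K+2)^{-s}\}+\inf_K\{B_K+(K+2)^{-s}\}.
\]
The first infimum has order $n^{-s/(s+\kappa_1)}$, $n^{-1/2}(\log n)^{1/4}$ or $n^{-1/2}$, according as $s<\kappa_1$, $s=\kappa_1$ or $s>\kappa_1$. The second has order $n^{-s/(s+\kappa_2)}$ if $s<3\kappa_2$, and is $O(n^{-3/4}\sqrt{\log n})$ otherwise. Adding them gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{poisson}]
We have $\rho(\cF)=\rho(S)$ and $m_\ell=M_\ell=nS(\ell)$. The Poisson tail satisfies $S(\ell+1)\asymp S(\ell)/\ell$, and its mass function satisfies $f(\ell)\asymp S(\ell)$. Let $K$ be the last $\ell$ with $nS(\ell)S(\ell+1)\ge1$. Since $\log(1/S(\ell))\sim\ell\log\ell$, we have $K\asymp\log n/\log\log n$.

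For an admissible pair and $\ell\le K$, we have $\sigma_\ell(w_\ell)\le2S(\ell+1)^2/m_\ell^2\le C(n\ell)^{-2}$. H\"older's inequality and $S(K+2)\le n^{-1/2}$ give
\[
\sum_\ell\delta_\ell\le\Big(\sum_{\ell\le K}\sigma_\ell(w_\ell)^{1/3}\Big)^{3/4}+S(K+2)\le Cn^{-1/2}K^{1/4}.
\]
Conversely, take $w_\ell=f(\ell+1)$ and $\delta_\ell=c\,n^{-1/2}K^{-1/12}\ell^{-2/3}$ for $\ell\le K$. Then $w_\ell^2\ge(Cn\ell)^{-1}$ and $\sigma_\ell(w_\ell)\ge(Cn\ell)^{-2}$. The pair is therefore admissible for small $c$, and $\sum\delta_\ell\asymp n^{-1/2}K^{1/4}$.
\end{proof}

\section{Proof of Proposition~\ref{cvm}}\label{pfcvm}

In (a), no category beyond the second enters the statistic. If the second enters, then $\hat h^1(2)=1$ and $\hat h^2(2)=0$, so $\hat\phi^2(2)=0$. Thus $CVM=\hat\phi^2(1)LR(1)^2$, and~\eqref{calib} has the law of $\hat\phi^4(1)\chi^2_1$. Rejection requires that $\hat\phi^2(1)>0$ and that $LR(1)^2/\hat\phi^2(1)$ exceed the $(1-\alpha)$-quantile of $\chi^2_1$. This ratio does not depend on $u$. It is the squared Wald statistic for two binomial samples with the same success probability $\eta$, and so it converges weakly to $\chi^2_1$.

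For (b), write $\epsilon=\epsilon_n$ and $k=\lceil\epsilon^{-1/s}\rceil$. Let both laws put mass $1/2$ at $1$, mass $1/2-2\epsilon$ at $2$ and mass $\epsilon$ at $2k+3$. Let the first put mass $\epsilon/k$ on each odd element of $\{3,\ldots,2k+2\}$, and the second on each even element. Then $d=\epsilon$, $\max_\ell|S^1(\ell)-S^2(\ell)|=\epsilon/k$, and
\[
\EE(W^p)^s\le2^s+2\epsilon(2k+3)^s\le3\cdot7^s .
\]
Both variance estimators satisfy $2n\hat\phi^2\le D\wedge(V-D)$. Hence
\begin{equation}\label{smallvar}
\sum_{r\ge2}\hat\phi^2(r)\le V(3)/n=O_P(\epsilon).
\end{equation}
The increments of $\sqrt{2n}\,LR$ are
\[
\frac{V^2D^1-V^1D^2}V=\frac{D^1-D^2}2+\frac{V^2-V^1}2\cdot\frac DV .
\]
Without censoring, $\sum_{\ell\le r}(D^1-D^2)(\ell)=(V^2-V^1)(r+1)$. The uniform $O_P(n^{-1/2})$ bound for empirical distribution functions gives $\max_\ell|V^1-V^2|=O_P(\sqrt n+n\epsilon/k)$. Since $n\epsilon\to\infty$,
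\[
\sum_\ell D(\ell)/V(\ell)\le3+V(3)/V(2k+3)=O_P(1).
\]
Therefore $\max_r|LR(r)|=O_P(1+\sqrt n\,\epsilon/k)$.

By~\eqref{smallvar}, the categories $r\ge2$ contribute $O_P(\epsilon+n\epsilon^{3+2/s})=o_P(1)$ to $CVM$. Their contribution to~\eqref{calib} has conditional mean $O_P(\epsilon)$. Finally, $\hat\phi^2(1)\to1/16$ in probability and $LR(1)\to N(0,1/16)$ weakly. So $CVM$ converges weakly to $\chi_1^2/256$, and the critical value converges in probability to the $(1-\alpha)$-quantile of this law. \qed

\section{Appendix}

\subsection{Proof of Lemma~\ref{dual}}

Since $L\ge2$, we have $\varepsilon>0$ by~\eqref{onepoint}. For $x\ge0$, put $k_\ell(x)=(\hat\sigma_\ell(x)/\varepsilon)^{1/3}$ and $\varphi_\ell(x)=x\wedge k_\ell(x)$. The function $k_\ell$ is a multiple of the power $2/3$ of the geometric mean of $x$ and $x+1/\hat M_\ell$. Hence $\varphi_\ell$ is continuous, concave, increasing and unbounded.

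Let $\Phi(w)=\sum_{\ell<L}\varphi_\ell(w_\ell)$. We claim that $\Phi\le\varepsilon$ on $\mathcal W$. If $\Phi(w)>\varepsilon$, put $\delta_\ell=\varepsilon\varphi_\ell(w_\ell)/\Phi(w)$. Then $\delta_\ell\le w_\ell$, $\delta_\ell^3\le\hat\sigma_\ell(w_\ell)/\varepsilon$ and $\sum\delta_\ell=\varepsilon$. So $(w,\delta)$ is admissible, which contradicts $\rho(\hat S^+;\hat m,\hat M)=\varepsilon/2$.

Let $w^*$ maximize $\Phi$ on the polytope $\mathcal W$, which contains a point with positive coordinates. We use the following optimality condition~\cite[Theorem 27.4]{Rock}: if a polyhedron meets the interior of the domain of a concave function, then at any maximizer over the polyhedron some supergradient is an outer normal. Since $\Phi$ is a sum of functions of single coordinates, this gives numbers $\beta_\ell$ with
\[
\varphi_\ell(x)\le t^0_\ell+\beta_\ell x\quad(x\ge0),\qquad\sum\beta_\ell w_\ell\le\sum\beta_\ell w^*_\ell\quad(w\in\mathcal W),
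\]
where $t^0_\ell=\varphi_\ell(w^*_\ell)-\beta_\ell w_\ell^*$. Taking $x=0$ and $x\to\infty$ shows that $t^0_\ell\ge0$ and $\beta_\ell>0$. Moreover,
\[
\sum_{\ell<L}(t^0_\ell+\beta_\ell w_\ell)\le\Phi(w^*)\le\varepsilon\qquad(w\in\mathcal W).
\]
Thus~\eqref{dual1} holds with $I=\{\ell:\beta_\ell\le1/2\}$ and $t_\ell=2t^0_\ell$.

Fix $\ell\in I$. The ratio $k_\ell(x)/x$ decreases from infinity to zero, so it equals one at a unique $x_0>0$. From $x_0\le t^0_\ell+x_0/2$ we get $t_\ell\ge x_0$. For $x\le x_0$, we have $k_\ell(x)\le x_0\le b_\ell(x)$. For $x\ge x_0$, we have $k_\ell(x)=\varphi_\ell(x)\le b_\ell(x)$. Finally, $\varepsilon x_0^3=\hat\sigma_\ell(x_0)\ge x_0^2/\hat m_\ell^2$, so $\varepsilon\hat m_\ell^2t_\ell\ge1$. This proves~\eqref{dual2}. \qed

\subsection{Proof of Lemma~\ref{chi}}

Write $\pi_k(t)=e^{-t}t^k/k!$ and $\nu=m\delta$, and let $\zeta'$ be an independent copy of $\zeta$. If $t>0$ and $t\ge\nu\vee\nu^2$, then
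\begin{equation}\label{pois}
\sum_k\frac{(\EE\pi_k(t+\nu\zeta)-\pi_k(t))^2}{\pi_k(t)}=\EE e^{\nu^2\zeta\zeta'/t}-1\le\cosh(\nu^2/t)-1\le\frac{\nu^4}{t^2}.
\end{equation}
If $Mw\ge1$, then $x=2w$ is constant and $\sigma\le2w^2/m^2$. With $t=2mw$ we have $\nu^4/t^2\le\delta^4/(2\sigma)\le1$, and~\eqref{pois} gives the result.

Suppose now that $Mw<1$. Put $a=mw$ and $b=m/M$, so that $\nu\le a<b\le1$. Since $\sigma\le2w/(m^2M)$, we have $\nu^4/(ab)\le2\delta^4/\sigma$. It suffices to bound the divergence by $C\nu^4/(ab)$.

The law of $Y'$ does not depend on $\iota$. The divergence is therefore the average of the divergences between the conditional laws of $Y$ given $Y'$. By~\eqref{pois} and joint convexity, each of these is at most $\nu^4/a^2$. As $\PP[Y'\ge1]\le2Mw=2a/b$, the values $Y'\ge1$ contribute at most $2\nu^4/(ab)$.

Given $Y'=0$, the probability of $\omega=1$ is
\[
\varpi=\frac{Mwe^{-1}}{Mwe^{-1}+1-Mw}\in\Big[\frac a{eb},\frac ab\Big].
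\]
Let $F_i(k)=\EE\pi_k(a+ib+\nu\zeta)-\pi_k(a+ib)$ for $i=0,1$. The two conditional laws differ by $(1-\varpi)F_0+\varpi F_1$. The one with $\iota=0$ gives $k$ a mass of at least $\varpi\pi_k(a+b)\ge\varpi e^{-2}b^k/k!$. By~\eqref{pois}, their divergence is at most
\begin{equation}\label{two}
\frac{2\varpi\nu^4}{a^2}+\frac{2e^2}{\varpi}\sum_k\frac{k!\,F_0(k)^2}{b^k}.
\end{equation}
The first term is at most $2\nu^4/(ab)$. For the second, $\EE\zeta=0$ and Taylor's formula give $|F_0(k)|\le\nu^2\sup_{0\le t\le2b}|\pi_k''(t)|$. Since $\pi_k''=\pi_{k-2}-2\pi_{k-1}+\pi_k$, with terms of negative index equal to zero, the supremum is at most $3$ for $k\le1$ and at most $9(2b)^{k-2}/(k-2)!$ for $k\ge2$. The second term of~\eqref{two} is therefore at most
\[
C\nu^4\,\frac ba\Big(1+\frac1b+\sum_{k\ge2}\frac{4^kk!}{((k-2)!)^2}\,b^{k-4}\Big)\le\frac{C\nu^4}{ab}.
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{linear}}

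It is enough to consider categories with $\theta(\ell)>0$. Let $D(\ell)$ be the number of observed deaths at $\ell$. Given the history before $\ell$, the variables $V(\ell+1)$ and $V(\ell)-D(\ell)$ are binomial with $V(\ell)$ trials. Their success probabilities are $\theta(\ell+1)/\theta(\ell)$ and $1-h(\ell)$, respectively. If $Y$ is binomial with parameters $v$ and $\pi$, then
\[
\EE\frac{(v+1)\pi}{Y+1}=1-(1-\pi)^{v+1}\le1 .
\]
Read a factor of $\hat S$ as zero when its risk set is empty, and put
\[
\tilde S(\ell)=\prod_{j<\ell}\frac{V(j)-D(j)+1}{V(j)+1}.
\]
Then the four processes
\[
\frac V{n\theta},\qquad\frac{(n+1)\theta}{V+1},\qquad\frac{\hat S}S,\qquad\frac S{\tilde S}
\]
are non-negative supermartingales starting at one. By the maximal inequality, with probability at least $1-4/\Lambda$ none of them ever exceeds $\Lambda$. If $V(\ell)\ge1$, then $V(j)-D(j)\ge V(j+1)\ge1$ for $j<\ell$, so
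\[
\frac{\tilde S(\ell)}{\hat S(\ell)}\le\prod_{j<\ell}\frac{1+1/V(j+1)}{1+1/V(j)}\le2 .
\]
The stated inequalities follow. \qed

\subsection{Proof of Lemma~\ref{ustat}}

Put $\zeta_{\ell,j}=\xi^p_{\ell,j}-\xi^q_{\ell,j}$, so that $Y_\ell^2-Z_\ell=\sum_{i\ne j}\zeta_{\ell,i}\zeta_{\ell,j}$, with $i,j\le v_\ell$. Write $T=T^{pq}(a)$ and $\Gamma=\Gamma^{pq}(a)$. Suppose $h^p=h^q$. Given all the $|\zeta_{\ell,j}|$, the non-zero entries are independent fair signs. So $T$ has conditional mean zero and conditional variance $\Gamma$, and Chebyshev's inequality gives the first assertion.

In general $\EE T=Q$. Fix $\ell$ and write $v=v_\ell$, $\mu=\EE\zeta_{\ell,1}$ and $\pi=\EE\zeta_{\ell,1}^2=y_\ell/\hat s_\ell$. The variance formula for a $U$-statistic of order two gives
\[
\Var\frac{Y_\ell^2-Z_\ell}{v(v-1)}\le\frac{4\mu^2\pi}v+\frac{2\pi^2}{v(v-1)},
\]
and $\EE Z_\ell(Z_\ell-1)=v(v-1)\pi^2$. Now use independence over $\ell$, together with $v(v-1)\ge v^2/2$, $v=\hat m_\ell\hat s_\ell$ and $a_\ell y_\ell/\hat m_\ell\le\sqrt R$. We obtain
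\[
\Var T\le4Q\sqrt R+4R,\qquad\EE\Gamma\le4R .
\]
If~\eqref{reject} fails, then $T\le Q/2$ or $\Gamma\ge\alpha Q^2/(4J^2)$. The inequalities of Chebyshev and Markov complete the proof. \qed

\end{document}
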